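# Quasi-Relative Interior Duality in Lebesgue Spaces beyond Polyhedrality: Pointwise and Lacunary Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the systems of linear equations in $L^p$, $1<p<\infty$, for which a solution lying strictly between given pointwise bounds always guarantees Lagrange multipliers. Polyhedral calculus shows that finite systems have this property. We prove that an arbitrary system has it if and only if it splits into two parts. The first part consists of pointwise equations that couple boundedly many values of the unknown and whose nonzero minors are bounded above and away from zero. The second part, which remains after the first is eliminated, spans a $\Lambda(q)$-space, where $q$ is the conjugate exponent. For these systems we obtain strong duality and error bounds, while for every other system dual solutions generically fail to exist. In particular, prescribing Fourier coefficients is admissible exactly on unions of a periodic set and a $\Lambda(q)$-set disjoint from it. We also give an exact analytic criterion that covers $p=1$, and we identify when the strong quasi-relative interior is indispensable.

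## 1 Introduction

Slater's condition is the usual way to secure multipliers in convex optimization. In $L^p$ with $p<\infty$, sets described by pointwise bounds $a\le x\le b$ typically have no interior points. The natural substitute is a feasible point with $a<x<b$ almost everywhere. Such points form the *quasi-relative interior* of the box in the sense of Borwein and Lewis [3].

This substitute works when the remaining constraints are polyhedral. For finitely many linear constraints this goes back to [3]; see also Wachsmuth [17]. Ng and Song [14] carried Rockafellar's polyhedral separation theorem [15, Theorem 20.2] over to locally convex spaces. Cuong, Mordukhovich, Nam and Sandine [7] then asked whether the *strong* quasi-relative interior used in [14] is needed, and showed that polyhedral calculus and duality hold without it.

With infinitely many equations the theory breaks down, and even the separation theorem fails [13]. The known remedies add a hypothesis on the individual problem, such as the Attouch–Brezis condition [2] or the conditions in [4, 8]. This leaves a basic question: *For which infinite systems of equations is a strictly feasible point enough?*

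In this paper we answer the question completely for $1<p<\infty$ (Theorem 5.3). Exactly two mechanisms are available, and they can be combined. One is a well-conditioned system of pointwise equations, such as flow conservation in a fixed finite network at every instant. The other is lacunarity in the sense of Rudin [16].

If extended-real-valued objectives are allowed, only the second mechanism survives, and then the strong quasi-relative interior condition holds automatically (Theorem 5.4). This settles the question of [7] for boxes and arbitrary systems of equations. Combined with a theorem of Bourgain [5], our classification gives, for each $p_0\in(1,2)$, a moment problem for which Slater's condition is valid in $L^p$, $1<p<\infty$, precisely when $p\ge p_0$. For $p=1$ we obtain a necessary and sufficient estimate (Theorem 3.2) but no structural classification. An example shows that such a classification would have to be different.

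Several ingredients have discrete precedents. The lifting constant of Section 4 and the sign-preserving reduction of Section 3 are counterparts of tools from the theory of Hoffman constants and circuit imbalances; see [9]. In $\ell^2$, uniform lifting corresponds to Riesz frames [1]. Casazza [6] described these frames, and those with the subframe property, through sparse expansions in a Riesz basis. Our bound on block sizes was suggested by the fact that a connected matroid with small circuits and cocircuits is small [11]. Lemma 4.1 adapts the extreme point argument of Lindenstrauss [12].

Section 2 collects the definitions. Section 3 reduces the intersection rule and strong duality to an estimate on sets of small measure. Section 4 describes the subspaces that satisfy this estimate on all sets. Section 5 contains the classification, and Section 6 gives applications.

## 2 Preliminaries

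Throughout, $(T,\Sigma,\mu)$ is a probability space whose $\sigma$-algebra is countably generated modulo null sets. All sets and functions on $T$ are measurable, and relations between them hold modulo null sets. The $\sigma$-finite case, including $\ell^p$, reduces to this one by a change of density, which is a lattice isometry.

Let $1\le p<\infty$ and $1/p+1/q=1$. The spaces are real, and $\|\cdot\|$ denotes the norm of $L^q$. We write $\chi_G$ for the characteristic function of $G$ and $G^c:=T\setminus G$. We regard $L^q(G)$ as a subspace of $L^q$, and for a subspace $V\subset L^q$ we put
$$V_G:=V\cap L^q(G).$$

A consistent system of continuous linear equations has solution set $x_0+L$, where $L\subset L^p$ is a closed subspace. We always denote by
$$M:=L^\perp\subset L^q$$
the weak$^*$ closed span of the equations.

For a convex set $\Omega$, the symbols $N(\bar x;\Omega)$, $\sigma_\Omega$ and $\iota_\Omega$ stand for its normal cone, support function and indicator function. A point $\bar x\in\Omega$ belongs to $\operatorname{qri}(\Omega)$ if the closure of $\operatorname{cone}(\Omega-\bar x)$ is a subspace, or equivalently if $N(\bar x;\Omega)$ is a subspace. It belongs to $\operatorname{sqri}(\Omega)$ if $\operatorname{cone}(\Omega-\bar x)$ is a closed subspace. A *polyhedron* is a finite intersection of closed half-spaces, possibly the whole space.

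**Theorem 2.1** ([7, Theorem 6.1]). *Let $Q$ be a polyhedron and $\Theta$ a convex set in a locally convex space, with $Q\cap\operatorname{qri}(\Theta)\ne\emptyset$. If $\sigma_{Q\cap\Theta}(c)<\infty$, then $c=c_1+c_2$ with $\sigma_{Q\cap\Theta}(c)=\sigma_Q(c_1)+\sigma_\Theta(c_2)$.*

A *box* is a nonempty set $\Omega=[a,b]:=\{x\in L^p\mid a\le x\le b\}$, where $a<b$ are extended-real-valued functions. Its normal cone at $x$ consists of all $\lambda\in L^q$ with $\lambda\le0$ on $\{x<b\}$ and $\lambda\ge 0$ on $\{x>a\}$. Hence
$$\operatorname{qri}(\Omega)=\{x\in L^p\mid a<x<b\}.$$

**Definition 2.2.** The subspace $L$ has the *Slater property* if, for every $x_0\in L^p$ and every box $\Omega$ with $(x_0+L)\cap\operatorname{qri}(\Omega)\neq\emptyset$,
$$N\big(\bar x;(x_0+L)\cap\Omega\big)=M+N(\bar x;\Omega)\quad\text{for all }\bar x\in(x_0+L)\cap\Omega .$$

Equivalently, every minimizer of a continuous convex function over such a feasible set admits Lagrange multipliers. The two classes of equations that occur in our classification are the following.

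**Definition 2.3.**

(a) A closed subspace $R\subset L^q$ is a *$\Lambda(q)$-space* if every sequence in $R$ that tends to zero in measure also tends to zero in norm.

(b) Let $q<\infty$ and $B\subset E\subset T$. A subspace $V\subset L^q(E)$ is *pointwise with basis $B$* if there is a Banach lattice isomorphism of $L^q(E)$ onto a finite direct sum
$$\bigoplus_j L^q\big(\nu_j;\mathbb R^{d_j}\times\mathbb R^{e_j}\big),$$
with finite measures $\nu_j$ and integers $d_j,e_j\ge0$, that carries $L^q(B)$ onto the sum of the first components and $V$ onto
$$\bigoplus_j\big\{(u,S_j(\cdot)u)\;\big|\;u\in L^q(\nu_j;\mathbb R^{d_j})\big\}.$$
Here the $S_j$ are measurable matrix functions, and there is $\kappa\ge1$ such that all nonzero minors of all $S_j(t)$ have absolute values in $[1/\kappa,\kappa]$.

Finite-dimensional subspaces are $\Lambda(q)$-spaces, and so is the closed span of the Rademacher functions when $q<\infty$. In the dual coordinates of (b), the condition $x\perp V$ reads
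$$x'(t)+S_j(t)^{\top}x''(t)=0\quad\text{for almost every }t.$$
These equations express the values of $x$ on $B$ through the other values. If $E=T$ and $V\subset M$, then $M=V\oplus M_{B^c}$, and $M_{B^c}$ is the system that remains after this elimination.

## 3 Intersection Rule and Duality under the Slater Condition

In this section $1\le p<\infty$. We show that the Slater property is equivalent to the existence of $\delta\in(0,1)$ and $C\ge1$ such that
$$\operatorname{dist}(m,M_G)\le C\|\chi_{G^c}m\|\quad\text{whenever } m\in M\text{ and }\mu(G)\le\delta. \tag{3.1}$$
In words, an equation that is nearly supported on a small set must be close to an equation that is exactly supported there.

Put $d(z):=\operatorname{dist}(z,M)$. This is a weak$^*$ lower semicontinuous seminorm on $L^q$. We write $\lambda\preceq\lambda_0$ if $\lambda\lambda_0\ge0$ and $|\lambda|\le|\lambda_0|$.

**Lemma 3.1 (reduction of multipliers).** *Assume (3.1). Let $\lambda_0\in L^q$ and $\rho>0$ satisfy $\mu\{|\lambda_0|>\rho\}\le\delta$. Then there is $\lambda\in\lambda_0+M$ with*
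$$\lambda\preceq\lambda_0\quad\text{and}\quad\|\lambda\|\le(C+3)\big(d(\lambda_0)+\rho\big).$$

**Proof.** By (3.1) and the triangle inequality,
$$\operatorname{dist}(z,M_G)\le(C+1)d(z)+C\|\chi_{G^c}z\|\quad\text{for }z\in L^q,\ \mu(G)\le\delta. \tag{3.2}$$

Take $y\in L^q$ with $\mu\{y\ne0\}\le\delta$, and consider the weak$^*$ closed cone
$$O_y:=\{z\in L^q\mid zy\ge0,\ z=0\text{ on }\{y=0\}\}.$$
We first show that
$$\|m-y\|\le(C+2)d(y)\quad\text{for some }m\in M\cap O_y. \tag{3.3}$$
The function $h(z):=\|z-y\|+(C+2)d(z)$ is coercive and weak$^*$ lower semicontinuous, so it has a minimizer $z$ on $O_y$. Suppose that $d(z)>0$. Choose $\theta>0$ with $C\theta<d(z)$ and let $G:=\{|z|>\theta\}$. By (3.2) there is $m\in M_G$ with $\|m-z\|<(C+2)d(z)$.

For $0<s<1$ put $z_s:=(1-s)z+sm$, so that $d(z_s)=(1-s)d(z)$. At points where $z_sy<0$ we have $s|m|>(1-s)\theta$ and $|z_s|\le s|m|$. Replacing $z_s$ by zero at these points gives $z_s'\in O_y$ with $\|z_s'-z_s\|=o(s)$. For $q=\infty$ there are no such points when $s$ is small. Therefore
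$$h(z'_s)\le h(z)+s\big(\|m-z\|-(C+2)d(z)\big)+o(s)<h(z)$$
for small $s$, a contradiction. Thus $z\in M$, and $h(z)\le h(y)$ gives (3.3).

Now let $\lambda_k$ minimize $\|\lambda\|+k\,d(\lambda-\lambda_0)$ over the weak$^*$ compact set $D:=\{\lambda\mid\lambda\preceq\lambda_0\}$. Comparison with $\lambda_0$ gives $d(\lambda_k-\lambda_0)\le\|\lambda_0\|/k$. Applying (3.3) to $y:=\lambda_k\chi_{\{|\lambda_k|>\rho\}}$ yields $m\in M\cap O_y$ with
$$\|\lambda_k-m\|\le(C+3)\big(d(\lambda_k)+\rho\big).$$

Replace $\lambda_k-sm$ by zero where $s|m|>|\lambda_k|$. At such points $s|m|>\rho$, so the change has norm $o(s)$, and the result belongs to $D$. Subtracting $sm$ does not affect the penalty term. Minimality therefore gives
$$\|\lambda_k\|\le\|\lambda_k-sm\|+o(s)\le(1-s)\|\lambda_k\|+s\|\lambda_k-m\|+o(s).$$
Hence $\|\lambda_k\|\le(C+3)(d(\lambda_k)+\rho)$. Any weak$^*$ cluster point of $(\lambda_k)$ has the required properties. $\square$

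Let $W:=\{w\in L^p\mid0\le w\le1\}$, a complete metric space. For $(w,c)\in W\times L^q$, the problem of maximizing $\langle c,x\rangle$ subject to $x\in L$ and $|x|\le w$ has the dual
$$\text{minimize }\int w|\lambda|\,d\mu\quad\text{subject to }\lambda\in c+M. \tag{3.4}$$

**Theorem 3.2 (analytic criterion).** *For $1\le p<\infty$ the following are equivalent.*

(a) *$L$ has the Slater property.*

(b) *Let $P=(x_0+L)\cap Q$ with $Q$ a polyhedron, and let $\Omega$ be a box with $P\cap\operatorname{qri}(\Omega)\ne\emptyset$. Then*
$$\sigma_{P\cap\Omega}(c)=\min\{\sigma_P(c_1)+\sigma_\Omega(c_2)\mid c_1+c_2=c\}\quad\text{for all }c\in L^q.$$

(c) *The pairs $(w,c)$ for which (3.4) has a solution form a nonmeager subset of $W\times L^q$.*

(d) *Estimate (3.1) holds for some $\delta\in(0,1)$ and $C\ge1$.*

**Proof.** (b)$\Rightarrow$(a). Take $Q=L^p$ and $c\in N(\bar x;P\cap\Omega)$. Then $\langle c,\bar x\rangle=\sigma_P(c_1)+\sigma_\Omega(c_2)$ with $c=c_1+c_2$. This forces $c_1\in M$ and $c_2\in N(\bar x;\Omega)$. The reverse inclusion always holds.

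(a)$\Rightarrow$(c). The set $W_+:=\{w\in W\mid w>0\}$ is dense in $W$. It is also the intersection of the open sets $\{w\in W\mid\mu\{w=0\}<1/j\}$, so $W_+\times L^q$ is nonmeager.

Let $w\in W_+$ and $c\in L^q$. The functional $c$ attains its maximum on the weakly compact set $L\cap[-w,w]$ at some $\bar x$. By (a) there is $\lambda\in(c+M)\cap N(\bar x;[-w,w])$. For every $\lambda'\in c+M$ we get
$$\int w|\lambda|\,d\mu=\langle\lambda,\bar x\rangle=\langle\lambda',\bar x\rangle\le\int w|\lambda'|\,d\mu,$$
so $\lambda$ solves (3.4).

(c)$\Rightarrow$(d). Let $\mathcal F_n$ be the set of pairs for which (3.4) has a solution of norm at most $n$. This set is closed. Indeed, let $(w_k,c_k)\to(w,c)$, with solutions $\lambda_k$ of norm at most $n$. Along a subsequence, $\lambda_k\to\lambda\in c+M$ weak$^*$. For all $m\in M$,
$$\int w|\lambda|\,d\mu\le\liminf_k\int w_k|\lambda_k|\,d\mu\le\lim_k\int w_k|c_k+m|\,d\mu=\int w|c+m|\,d\mu .$$
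By (c), there are $n$, a pair $(w_0,c_0)$ and $\varepsilon\in(0,1)$ such that $\mathcal F_n$ contains all $(w,c)\in W\times L^q$ with $\|w-w_0\|_p\le\varepsilon$ and $\|c-c_0\|\le\varepsilon$.

Put $\delta:=(\varepsilon/2)^p$ and fix $G$ with $\mu(G)\le\delta$. Let $\{A_j\}_{j\ge1}$ be a countable algebra generating $\Sigma$. For $s\in(0,1)^{\mathbb N}$ define
$$w_s:=\chi_{G^c}\Big[\Big(1-\frac\varepsilon2\Big)w_0+\frac\varepsilon2\sum_{j\ge1}2^{-j}s_j\chi_{A_j}\Big].$$
Then $w_s\in W$ and $\|w_s-w_0\|_p\le\varepsilon$. The optimal value $\varphi(s)$ of (3.4) for $(w_s,c_0)$ is finite, concave and upper semicontinuous in $s$. A concave function of one variable is differentiable outside a countable set. By Fubini's theorem, we can fix $s$ at which all partial derivatives of $\varphi$ exist.

If $\lambda$ is a solution for $(w_s,c_0)$, the affine function $s'\mapsto\int w_{s'}|\lambda|\,d\mu$ majorizes $\varphi$ and agrees with it at $s$. Hence
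$$\varepsilon\,2^{-j-1}\int_{A_j\setminus G}|\lambda|\,d\mu=\partial_j\varphi(s)\quad\text{for all }j .$$
So all solutions have the same absolute value on $G^c$. The midpoint of two solutions is again a solution, and therefore all solutions coincide on $G^c$.

Now take $m\in M$ with $\|\chi_{G^c}m\|\le\varepsilon$. Choose solutions $\lambda_0$ for $(w_s,c_0)$ and $\lambda_1$ for $(w_s,c_0+\chi_{G^c}m)$, both of norm at most $n$. Adding $\chi_Gm$ maps the feasible set of the second problem onto that of the first. It does not change the objective, because $w_s=0$ on $G$. Thus $\lambda_1+\chi_Gm$ solves the first problem, and so
$$m':=\lambda_1+\chi_Gm-\lambda_0\in M_G,\qquad\|m-m'\|\le\varepsilon+2n.$$
By homogeneity, (3.1) holds with $C=1+2n/\varepsilon$.

(d)$\Rightarrow$(b). After a translation, we may assume that $P=L\cap Q$, $0\in Q$ and $\Omega=[a,b]$ with $a<0<b$. With $w:=\min\{1,-a,b\}>0$ we have
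$$\sigma_\Omega(\lambda)=\int\big(b\lambda^++|a|\lambda^-\big)\,d\mu\ge\int w|\lambda|\,d\mu ,$$
where $\infty\cdot0=0$. Moreover, $\lambda\preceq\lambda_0$ implies $\sigma_\Omega(\lambda)\le\sigma_\Omega(\lambda_0)$. Define the nonnegative sublinear function
$$\psi(c):=\inf\{\sigma_\Omega(\lambda)\mid\lambda\in c+M\}.$$

Fix $r,\alpha\ge0$. If $\sigma_\Omega(\lambda)\le\alpha+1$, then for all $\theta,\rho>0$,
$$\mu\{|\lambda|>\rho\}\le\mu\{w<\theta\}+\frac{\alpha+1}{\theta\rho}.$$
Choose $\theta$, and then $\rho$, so that the right-hand side is at most $\delta$.

Suppose that $\|c\|\le r$ and $\psi(c)\le\alpha$. By Lemma 3.1, a minimizing sequence for $\psi(c)$ can be taken in the ball of radius $\gamma:=(C+3)(r+\rho)$. Hence the infimum is attained in that ball. It follows that, within the ball of radius $r$, the set $\{\psi\le\alpha\}$ coincides with
$$M+\{\lambda\mid\|\lambda\|\le\gamma,\ \sigma_\Omega(\lambda)\le\alpha\},$$
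which is weak$^*$ closed. By the Krein–Šmulian theorem, $\psi$ is weak$^*$ lower semicontinuous. Thus it is the support function of the set
$$\{x\in L^p\mid\langle c,x\rangle\le\psi(c)\text{ for all }c\}=L\cap\Omega.$$

Attainment now gives $N(0;L\cap\Omega)=\{\psi=0\}=M$. This is a subspace, so $0\in Q\cap\operatorname{qri}(L\cap\Omega)$. If $\sigma_{P\cap\Omega}(c)<\infty$, Theorem 2.1 yields a decomposition $c=c'+m+\lambda$ with $m\in M$ and
$$\sigma_{P\cap\Omega}(c)=\sigma_Q(c')+\sigma_\Omega(\lambda)\ge\sigma_P(c'+m)+\sigma_\Omega(\lambda).$$
The opposite inequality holds for every decomposition of $c$, which proves (b). $\square$

Part (c) gives a dichotomy: the dual problem (3.4) is solvable either for all $w\in W_+$ and $c\in L^q$, or only for a meager set of data. The proof also yields an error bound.

**Corollary 3.3 (error bound).** *Let $L$ have the Slater property, and let $\Omega$ be a box with $0\in\operatorname{qri}(\Omega)$. For every $r>0$ there is $\gamma'>0$ such that*
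$$\operatorname{dist}(x,L\cap\Omega)\le\gamma'\big(\operatorname{dist}(x,L)+\operatorname{dist}(x,\Omega)\big)\quad\text{whenever }\|x\|_p\le r.$$

**Proof.** The left-hand side equals $\langle c,x\rangle-\psi(c)$ for some $c$ with $\|c\|\le1$, and then $\psi(c)\le r$. As shown above, $\psi(c)=\sigma_\Omega(\lambda)$ for some $\lambda\in c+M$ with $\|\lambda\|\le\gamma$, where $\gamma$ does not depend on $x$. Therefore
$$\operatorname{dist}(x,L\cap\Omega)=\langle c-\lambda,x\rangle+\langle\lambda,x\rangle-\sigma_\Omega(\lambda)\le(1+\gamma)\operatorname{dist}(x,L)+\gamma\operatorname{dist}(x,\Omega).\qquad\square$$

## 4 Structure of Stable Subspaces

In this section $1<p<\infty$. Given $C\ge1$, call a closed subspace $V\subset L^q(E)$ *$C$-stable* if for all $m\in V$ and $F\subset E$ there is $m'\in V$ with
$$m'=m\text{ on }F\quad\text{and}\quad\|m'\|\le C\|\chi_Fm\|.$$
We call $m'$ a *lift* of $\chi_Fm$. Stability implies that every $\chi_FV$ is closed. By reflexivity, it is equivalent to the estimate $\operatorname{dist}(m,V_{E\setminus F})\le C\|\chi_Fm\|$. In particular, (3.1) implies that $M_E$ is $C$-stable whenever $\mu(E)\le\delta$.

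**Lemma 4.1 (existence of a basis).** *If $V\subset L^q(E)$ is $C$-stable, then*
$$V=\{u+Su\mid u\in L^q(B)\}$$
*for some $B\subset E$ and some linear operator $S\colon L^q(B)\to L^q(E\setminus B)$ with $\|S\|\le C$.*

**Proof.** Call $F$ *free for $V$* if $\chi_FV=L^q(F)$. We use the following observation twice:
$$F_j\uparrow F,\quad u\in L^q(F),\quad\chi_{F_j}u\in\chi_{F_j}V\text{ for all }j\quad\Longrightarrow\quad u\in\chi_FV. \tag{4.1}$$
It holds because the lifts of $\chi_{F_j}u$ are bounded, and any weak cluster point of them equals $u$ on $F$.

We claim that every nonzero $C$-stable space $V$ has a non-null free set. Choose $m\in V$ and a non-null set $A$ with $1\le m\le2$ on $A$. Fix $n>2(2C)^q$, and let $x$ be an extreme point of
$$\Big\{x\in L^\infty(A)\;\Big|\;0\le x\le n,\ \int_A(x-1)v\,d\mu=0\text{ for all }v\in V\Big\}.$$
This set is convex and weak$^*$ compact, and it contains $\chi_A$.

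Suppose that $x=n\chi_F$ for some $F\subset A$. Then $n\int_Fm\,d\mu=\int_Am\,d\mu$, so $\mu(F)\le2\mu(A)/n$. A lift $m'$ of $\chi_Fm$ satisfies
$$\mu(A)\le\int_Am\,d\mu=n\int_Fm'\,d\mu=\int_Am'\,d\mu\le\mu(A)^{1/p}\,2C\mu(F)^{1/q}<\mu(A),$$
which is impossible. Hence $H:=\{\eta\le x\le n-\eta\}$ is non-null for some $\eta>0$.

By extremality, no nonzero element of $L^\infty(H)$ annihilates $V$. So $\chi_HV$ is dense in $L^1(H)$. Given $u\in L^q(H)$, Egorov's theorem provides a sequence in $V$ and sets $H_j\uparrow H$ such that the sequence converges to $u$ uniformly on each $H_j$. Since $\chi_{H_j}V$ is closed, (4.1) gives $u\in\chi_HV$. This proves the claim.

By (4.1), increasing countable unions of free sets are free. Exhaustion therefore gives a maximal free set $B$. The space $V_{E\setminus B}$ is $C$-stable, as one sees by lifting from sets $F\cup B$. If it were nonzero, it would have a non-null free set $H\subset E\setminus B$, and $B\cup H$ would be free for $V$. Thus $V_{E\setminus B}=\{0\}$. Restriction to $B$ is then a bijection of $V$ onto $L^q(B)$, and its inverse has norm at most $C$. $\square$

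Call $Z\subset E$ *reducing* for $V$ if $\chi_ZV\subset V$. The reducing sets form a $\sigma$-algebra $\mathcal Z$. Let $\operatorname{sat}(F)$, the *saturation* of $F$, be the smallest reducing set containing $F$. The map $\operatorname{sat}$ preserves countable unions, and $\operatorname{sat}(F\cap Z)=\operatorname{sat}(F)\cap Z$ for $Z\in\mathcal Z$.

A union-preserving set map $\Phi$ has *multiplicity at most $k$* if $\sum_i\chi_{\Phi(F_i)}\le k$ for every finite disjoint family $(F_i)$. If $\Phi$ and $\Psi$ have multiplicities at most $k$ and $l$, then $\Phi\circ\Psi$ has multiplicity at most $kl$. To see this, apply $\Phi$ to the atoms of the algebra generated by the sets $\Psi(F_i)$.

**Theorem 4.2.** *Every $C$-stable subspace $V\subset L^q(E)$ is pointwise, and its saturation map has multiplicity at most an integer $K=K(C,q)$. Conversely, every pointwise subspace is $C$-stable for some $C$.*

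**Proof.** Take $B$ and $S$ from Lemma 4.1, and call $B$ and $B':=E\setminus B$ the two *sides*. For $A\subset B$ and $A'\subset B'$ consider the block $U:=\chi_{A'}S|_{L^q(A)}$. Lifting from $(B\setminus A)\cup A'$ shows that
$$\text{each }v\text{ in the range of }U\text{ has a preimage of norm at most }C\|v\|. \tag{4.2}$$
The adjoint $U^*$ has the same property. Indeed, $x\in L^p(A')$ acts on the range of $U$ with norm at most $C\|U^*x\|_p$, and a Hahn–Banach extension gives the required preimage.

For $F\subset E$, let $\Gamma(F)$ be the essential union of the supports of all $Su$ with $u\in L^q(F\cap B)$ and all $S^*x$ with $x\in L^p(F\cap B')$. The map $\Gamma$ preserves countable unions. It satisfies
$$\Gamma(F)\cap F'=\emptyset\iff F\cap\Gamma(F')=\emptyset, \tag{4.3}$$
since both conditions say that the two blocks of $S$ between $F$ and $F'$ vanish. A set $Z$ is reducing exactly when $S$ commutes with $\chi_Z$, that is, when $\Gamma(Z)\subset Z$. Hence
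$$\operatorname{sat}(F)=\bigcup_{i\ge0}\Gamma^i(F).$$

*Step 1: $\Gamma$ has bounded multiplicity.* Let $F_1,\dots,F_n$ be disjoint, and suppose that $B'\cap\bigcap_i\Gamma(F_i)$ is non-null. By successive shrinking we find a non-null $A'\subset B'$ and functions $u_i\in L^q(F_i\cap B)$ with $1\le Su_i\le2$ on $A'$. By (4.2) we may assume that $\|u_i\|\le2C\mu(A')^{1/q}$. Then
$$n\mu(A')^{1/q}\le\Big\|S\sum_iu_i\Big\|\le2C^2n^{1/q}\mu(A')^{1/q},$$
so $n\le(2C^2)^p$. The same argument applies to $S^*$ on the other side. Thus $\Gamma$ has multiplicity at most $k:=\lceil(2C^2)^{\max\{p,q\}}\rceil$.

*Step 2: matched pairs.* Call non-null sets $A,A'$ on opposite sides *matched* if the maps
$$\tau(H):=\Gamma(H)\cap A'\quad(H\subset A),\qquad\tau'(H'):=\Gamma(H')\cap A\quad(H'\subset A')$$
are mutually inverse Boolean isomorphisms. In this case $H$ and $\tau(H)$ are matched for every non-null $H\subset A$.

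We show that if $F,F'$ lie on opposite sides and $\Gamma(F)\cap F'$ is non-null, then they contain a matched pair. By Step 1 there is a largest $j$ for which some disjoint $H_1,\dots,H_j\subset F$ make $F'\cap\bigcap_i\Gamma(H_i)$ non-null. Replace $F$ by $H_1$, and $F'$ by this intersection. By maximality of $j$, disjoint subsets of $F$ now have $\Gamma$-images that are disjoint within $F'$.

Repeat this with the roles of $F$ and $F'$ exchanged; the property already obtained survives shrinking. Finally put $A:=F\cap\Gamma(F')$ and $A':=F'\cap\Gamma(F)$. These sets are non-null, and (4.3) gives $\tau(A)=A'$ and $\tau'(A')=A$. Both maps preserve unions and disjointness, so they are Boolean homomorphisms. Applying (4.3) to $H$ and $A'\setminus\tau(H)$ gives $H\subset\tau'\tau(H)$. Passing to complements gives equality. By symmetry, $A$ and $A'$ are matched.

If $A\subset B$ and $A'\subset B'$ are matched, the corresponding block $U$ is an isomorphism of $L^q(A)$ onto $L^q(A')$. Indeed, $U\chi_H=\chi_{\tau(H)}U$ for $H\subset A$. If $Uu=0$, then $U$ vanishes on all functions $\chi_Hu$, and hence on $L^q(\{u\ne0\})$. This gives $\tau(\{u\ne0\})=\emptyset$, so $u=0$. Likewise $U^*$ is injective, and $U$ has closed range by (4.2).

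*Step 3: saturation takes boundedly many steps.* Fix $F\subset E$ and put $F_i:=\Gamma^i(F)\setminus\bigcup_{j<i}\Gamma^j(F)$. Then $F_{i+1}\subset\Gamma(F_i)$, and $\Gamma(F_i)\cap F_j=\emptyset$ for $|i-j|\ge2$. Let $n:=\lceil C^q\rceil$, and suppose that $F_{2n+1}$ is non-null.

Starting from $F_{2n+1}$ and moving down, Step 2 gives sets $A_i\subset F_i$ such that consecutive ones are matched. At each stage, the sets already chosen are shrunk along the Boolean isomorphisms. These $2n+2$ sets alternate between the sides. Discard one end and relabel the rest as $A_0,\dots,A_{2n}$, with the even-numbered sets in $B$.

Consider the functions $u=\sum_{i=0}^nu_i$ with $u_i\in L^q(A_{2i})$ such that $Su=0$ on all odd-numbered sets. The equation on $A_{2i+1}$ involves only $u_i$ and $u_{i+1}$, each through an isomorphism. So there is a nonzero solution $u$, and every solution is determined by any one of its components.

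The restriction of $u+Su$ to
$$\Big(B\setminus\bigcup_jA_{2j}\Big)\cup\bigcup_jA_{2j+1}\cup A_{2i}$$
is $u_i$. By the uniqueness just noted, its lift must be $u+Su$ itself. Hence $\|u\|\le C\|u_i\|$ for every $i$. Summing $q$th powers gives $n+1\le C^q$, a contradiction.

Therefore $\operatorname{sat}(F)=\bigcup_{i\le2n}\Gamma^i(F)$, and $\operatorname{sat}$ has multiplicity at most $K:=\sum_{i=0}^{2n}k^i$.

*Step 4: coordinates.* We now use the classical decomposition of a measure algebra over a subalgebra, and include the argument. Call $A\subset E$ a *sheet* if disjoint subsets of $A$ have disjoint saturations. Then $H=A\cap\operatorname{sat}(H)$ for all $H\subset A$.

Every non-null $F$ contains a non-null sheet. Indeed, take the largest $j\le K$ for which some disjoint $H_1,\dots,H_j\subset F$ make $Z:=\bigcap_i\operatorname{sat}(H_i)$ non-null. Then $H_1\cap Z$ has saturation $Z$, and it is a sheet by maximality of $j$. A countable union of sheets with disjoint saturations is a sheet. By exhaustion, every $F$ therefore contains a sheet with saturation $\operatorname{sat}(F)$.

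Remove such sheets from $B$ one after another. Their saturations decrease, so $B$ is exhausted after at most $K$ steps. Do the same for $B'$. Each non-null atom $Z$ of the finite algebra generated by all these saturations is then a disjoint union of at most $K$ sheets. Each of these sheets lies on one side and has saturation $Z$.

For such a sheet $A$, let $h>0$ be the density of $\mu(A\cap\cdot)$ with respect to $\mu$ on $\mathcal Z|_Z$. The map $f\mapsto\chi_Ah^{-1/q}f$ is a lattice isometry of $L^q(Z,\mathcal Z|_Z,\mu)$ onto $L^q(A)$. The operator $S$ commutes with the characteristic functions of sets in $\mathcal Z$. In these coordinates it is therefore multiplication by a measurable matrix $S_Z(t)$, whose $\ell^q$ operator norm is at most $C$.

Let $U(t)$ be the square submatrix of $S_Z(t)$ on fixed rows and columns. Over the set $\{\det U\ne0\}$ the corresponding block of $S$ is injective. By (4.2) it is bounded below by $1/C$. Testing on rational vectors multiplied by characteristic functions gives $\|U(t)^{-1}\|\le C$ almost everywhere on that set. Thus $C^{-K}\le|\det U(t)|\le C^K$ there, and $V$ is pointwise.

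*The converse.* In the coordinates of Definition 2.3, a set $F$ corresponds to a measurable choice of rows of the matrices $\binom{I}{S_j(t)}$. Within these rows, select a nonsingular square submatrix of maximal order. There are finitely many candidates, so the selection can be made measurable. Solving for the variables in its columns and setting the others to zero produces an element of $V$ with the prescribed restriction to $F$. Cramer's rule and the bounds on the minors give a uniform norm bound. $\square$

## 5 Classification of Subspaces with the Slater Property

Under (3.1), Theorem 4.2 describes each $M_G$ with $G$ of small measure. The next lemma assembles these descriptions into one pointwise subspace.

**Lemma 5.1.** *Let $1<p<\infty$ and assume (3.1). Then $M$ contains a pointwise subspace $V$ of $L^q(T)$ such that every closed complement of $V$ in $M$ is a $\Lambda(q)$-space. If $\mu$ is nonatomic, then $V$ is the span of the spaces $M_G$ with $\mu(G)\le\delta$, and $V$ has a reducing set $Z$ with $0<\mu(Z)<1$.*

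**Proof.** Take $K$ from Theorem 4.2 and put $\delta':=\delta/(K(K+1))$. Let $T_0$ be $T$ with the finitely many atoms of measure greater than $\delta'$ removed. Partition $T_0$ into sets $E_1,\dots,E_r$ of measure at most $\delta'$, and write $E_I:=\bigcup_{i\in I}E_i$.

Call $G$ *small* if $G\subset T_0$ and $\mu(G)\le\delta$. For small $G$, let $s_G(F)$ be the saturation of $F\cap G$ with respect to $M_G$. The map $s_G$ has multiplicity at most $K$. If $G\subset G'$ are small, a reducing set for $M_{G'}$ meets $G$ in a reducing set for $M_G$. Hence $s_G(F)\subset s_{G'}(F)$. Define
$$\Phi(F):=\bigcup_{|I|\le K}s_{E_I}(F).$$
This map has three properties.

First, $s_G(F)\subset\Phi(F)$ for every small $G$. To see this, let $G_I$ be the set of points of $G$ that lie in $s_G(E_i)$ exactly for $i\in I$. These sets partition $G$ and reduce $M_G$. They satisfy $G_I\subset E_I$, and they are null for $|I|>K$. Thus $M_G=\bigoplus_IM_{G_I}$. The set $\bigcup_Is_{G_I}(F)$ therefore reduces $M_G$ and contains $F\cap G$, and it lies in $\Phi(F)$.

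Second, $\Phi$ has multiplicity at most $K$. Otherwise there would be disjoint $F_0,\dots,F_K$ and index sets with $|I_j|\le K$ such that $\bigcap_js_{E_{I_j}}(F_j)$ is non-null. The set $G:=\bigcup_jE_{I_j}$ is small, so this contradicts the multiplicity bound for $s_G$.

Third, $\Phi(\Phi(F))\subset\Phi(F)$. Indeed, for $|I|,|J|\le K$ the set $E_{I\cup J}$ is small, and
$$s_{E_J}\big(s_{E_I}(F)\big)\subset s_{E_{I\cup J}}(F)\subset\Phi(F).$$

By the first and third properties, $\Phi(F)\cap G$ reduces $M_G$ for every small $G$. Let $T_I$ be the set of points of $T_0$ that lie in $\Phi(E_i)$ exactly for $i\in I$. These sets partition $T_0$. They are small, because $T_I\subset E_I$ and $T_I$ is null for $|I|>K$. Put
$$V:=\bigoplus_IM_{T_I}.$$
This space is pointwise by Theorem 4.2, with the zero subspace taken on $T\setminus T_0$. Each $T_I\cap G$ reduces $M_G$, so $M_G\subset V$ for all small $G$. This also proves the assertions about nonatomic $\mu$.

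Let $R$ be a closed complement of $V$ in $M$. Then $\|z\|\le C'\operatorname{dist}(z,V)$ on $R$ for some $C'$. Suppose that $z_k\in R$ tend to zero in measure. Choose $\theta_k\to0$ such that the sets $G_k:=\{|z_k|>\theta_k\}$ satisfy $\mu(G_k)\to0$. These sets are eventually small, and (3.1) gives
$$\|z_k\|\le C'\operatorname{dist}(z_k,M_{G_k})\le C'C\theta_k\to0.\qquad\square$$

**Lemma 5.2.** *Let $1<p<\infty$, and let $V\subset M$ be a pointwise subspace of $L^q(T)$. Let $\Pi$ be a bounded projection on $L^q$ with kernel $V$ that is also continuous for convergence in measure. If $\Pi M$ is a $\Lambda(q)$-space, then (3.1) holds.*

**Proof.** There are $\delta\in(0,1)$ and $C_1$ such that $\|\Pi m\|\le C_1\|\chi_{G^c}m\|$ for $m\in M$ and $\mu(G)\le\delta$. Otherwise we could find $m_k\in M$ and sets $G_k$ with $\|\Pi m_k\|=1$, $\mu(G_k)\to0$ and $\|\chi_{G_k^c}m_k\|\to0$. Then $m_k$, and hence $\Pi m_k$, would tend to zero in measure, which is impossible in a $\Lambda(q)$-space.

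By Theorem 4.2, $V$ is $C_2$-stable for some $C_2$. Since $m-\Pi m\in V$,
$$\operatorname{dist}(m,M_G)\le\|\Pi m\|+\operatorname{dist}(m-\Pi m,V_G)\le\big(C_1+C_2(1+C_1)\big)\|\chi_{G^c}m\|.\qquad\square$$

We can now prove the main result.

**Theorem 5.3 (classification).** *Let $1<p<\infty$. A closed subspace $L\subset L^p$ has the Slater property if and only if*
$$L^\perp=V\oplus R,$$
*where $V$ is a pointwise subspace of $L^q(T)$ with some basis $B$, and $R\subset L^q(B^c)$ is a $\Lambda(q)$-space.*

**Proof.** If $L$ has the Slater property, then (3.1) holds by Theorem 3.2. Take $V$ from Lemma 5.1, with basis $B$. The space $R:=M_{B^c}$ is a closed complement of $V$ in $M$, so it is a $\Lambda(q)$-space.

Conversely, suppose that $M=V\oplus R$ as stated. In the coordinates of Definition 2.3, put $\Pi(u,v):=(0,v-S_j(\cdot)u)$ on the $j$th summand. This is a bounded projection with kernel $V$, and $\Pi M=R$. It is continuous in measure in these coordinates. Lattice isomorphisms preserve convergence in measure, because $f_k\to0$ in measure exactly when $\|\min\{|f_k|,g\}\|\to0$ for every nonnegative $g\in L^q$. Lemma 5.2 and Theorem 3.2 now give the Slater property. $\square$

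The sum rules of [7] allow extended-real-valued functions. At that level of generality, infinitely many equations are admissible only when the strong quasi-relative interior condition already holds.

**Theorem 5.4 (necessity of the strong quasi-relative interior).** *For $1\le p<\infty$ the following are equivalent.*

(a) *$M$ is a $\Lambda(q)$-space.*

(b) *$0\in\operatorname{sqri}(\Omega-L)$ for every box $\Omega$ with $L\cap\operatorname{qri}(\Omega)\ne\emptyset$.*

(c) *$\partial(g+\iota_L)(\bar x)=\partial g(\bar x)+M$ for all $\bar x\in L\cap\operatorname{dom}(g)$, whenever $g$ is a proper lower semicontinuous convex function on $L^p$ whose domain contains such a box.*

*In $L^1$, and in $\ell^p$, these conditions hold if and only if $L$ is a polyhedron.*

**Proof.** (a)$\Rightarrow$(b). After a translation by an element of $L$, the box $\Omega$ contains $[-w,w]$ for some $w\in W_+$. If $\int w|m_k|\,d\mu\to0$, then $m_k\to0$ in measure. So (a) gives $\theta>0$ with $\int w|m|\,d\mu\ge\theta\|m\|$ on $M=(L^p/L)^*$.

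By separation, the closure of the image of $[-w,w]$ in $L^p/L$ contains the ball of radius $\theta$. Successive approximation, as in the open mapping theorem, writes each point of the ball of radius $\theta/2$ as the image of a sum $\sum_{j\ge1}2^{-j}x_j$ with $x_j\in[-w,w]$. Hence $0\in\operatorname{int}(\Omega-L)$.

(b)$\Rightarrow$(c). The cone generated by $\Omega-L$ is dense, so by (b) it equals $L^p$. The Attouch–Brezis theorem [2] gives the subdifferential sum rule for two proper lower semicontinuous convex functions on a Banach space whenever the difference of their domains generates a cone that is a closed subspace. It applies to $g$ and $\iota_L$.

(c)$\Rightarrow$(a). By the open mapping theorem for complete metric linear spaces, it suffices to show that $M$ is closed in the space of all measurable functions under convergence in measure. Let $m_k\in M$ converge almost everywhere to a finite function $u$. Put $w:=(1+\sup_k|m_k|)^{-1}>0$ and define
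$$g(x):=\int ux\,d\mu\ \text{ if }|x|\le w,\qquad g(x):=\infty\ \text{ otherwise}.$$
This function is proper and convex. By dominated convergence, it is lower semicontinuous and vanishes on $L\cap[-w,w]$. Thus $0\in\partial(g+\iota_L)(0)$, and (c) gives $m\in M\cap\partial g(0)$. Then $\int(u-m)x\,d\mu\ge0$ whenever $|x|\le w$, so $u=m\in M$.

Finally, a $\Lambda(\infty)$-space is a closed subspace of $L^2$ contained in $L^\infty$. Such a subspace is finite-dimensional by Grothendieck's theorem [10]. In $\ell^q$, convergence in measure means coordinatewise convergence. The unit ball of a $\Lambda(q)$-space is then compact, so the space is again finite-dimensional. $\square$

## 6 Applications to Infinite Linear Programs and Moment Problems

In sequence spaces, block-diagonal systems are the only admissible addition to the polyhedral case.

**Corollary 6.1 (sequence spaces).** *Let $1<p<\infty$. A closed subspace $L\subset\ell^p$ has the Slater property if and only if it is a subspace of finite codimension in*
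$$\{x\in\ell^p\mid A_jx_{I_j}=0\text{ for all }j\},$$
*where the sets $I_j$ partition $\mathbb N$ and have bounded cardinality, and the nonzero minors of the matrices $A_j$ are uniformly bounded above and away from zero in absolute value.*

**Proof.** The $\Lambda(q)$-spaces in $\ell^q$ are the finite-dimensional ones. A lattice isomorphism between $\ell^q$-spaces is a bijection of coordinates combined with a scaling that is bounded above and away from zero. Hence every pointwise system has the displayed form.

Conversely, Gaussian elimination brings each $A_j$ to the form $(I,S_j^\top)$, up to the order of columns and the removal of zero rows. The minors of $S_j$ are, up to sign, ratios of minors of $A_j$. Grouping the blocks by size and rank gives a pointwise system. It remains to apply Theorem 5.3. $\square$

Next let $T=\mathbb R/2\pi\mathbb Z$ with normalized Lebesgue measure. For $\Delta=-\Delta\subset\mathbb Z$, let $L^q_\Delta$ be the space of real $L^q$ functions with spectrum in $\Delta$. The moment constraints $\hat x(n)=b_n$ for $n\in\Delta$ correspond to $M=L^q_\Delta$.

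For $1<q<\infty$, a set of integers is a *$\Lambda(q)$-set* [16] if the $L^q$ and $L^1$ norms are equivalent on trigonometric polynomials with spectrum in that set. For symmetric $\Delta$ this holds exactly when $L^q_\Delta$ is a $\Lambda(q)$-space, as follows from the inequality $\|f\|_1\le\theta+\mu\{|f|>\theta\}^{1/p}\|f\|$. A set $\Delta_0$ is *periodic* if $\Delta_0+n=\Delta_0$ for some $n\ge1$. The empty set is allowed.

**Theorem 6.2 (trigonometric moment problems).** *Let $1<p<\infty$ and $\Delta=-\Delta\subset\mathbb Z$. The subspace $\{x\in L^p\mid\hat x=0\text{ on }\Delta\}$ has the Slater property if and only if $\Delta$ contains a symmetric periodic set $\Delta_0$ such that $\Delta\setminus\Delta_0$ is a $\Lambda(q)$-set.*

**Proof.** Let $\Delta_0\subset\Delta$ be symmetric with period $n$. A function $m\in L^q$ belongs to $L^q_{\Delta_0}$ exactly when the vector $(m(t+2\pi j/n))_{j=0}^{n-1}$ lies almost everywhere in a certain fixed subspace of $\mathbb R^n$. So $L^q_{\Delta_0}$ is pointwise.

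The projection $\Pi$ that removes the frequencies in $\Delta_0$ is a real linear combination of $n$ translations. It is therefore bounded and continuous in measure. Its kernel is $L^q_{\Delta_0}$, and $\Pi M=L^q_{\Delta\setminus\Delta_0}$. Sufficiency now follows from Lemma 5.2 and Theorem 3.2.

For necessity, take $V$ from Lemma 5.1. It is closed and is the span of all $M_G$ with $\mu(G)\le\delta$, so it is translation invariant. Hence $V=L^q_{\Delta_0}$ for some symmetric $\Delta_0\subset\Delta$.

The bounded complex functions that multiply $V+iV$ into itself form a weak$^*$ closed, translation invariant subspace of $L^\infty$. This subspace contains a nonconstant real function $\chi_Z$. Choose $n\ge1$ with $\hat\chi_Z(n)\ne0$. Convolving $\chi_Z$ with $e^{\pm int}$ shows that the subspace contains $e^{\pm int}$, and hence $\Delta_0+n=\Delta_0$. Now $L^q_{\Delta\setminus\Delta_0}=\Pi M$ is a closed complement of $V$ in $M$. By Lemma 5.1 it is a $\Lambda(q)$-space. $\square$

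**Corollary 6.3 (critical exponents).** *For every $p_0\in(1,2)$ there is a symmetric set $\Delta\subset\mathbb Z$ such that, for $1<p<\infty$, the corresponding moment constraints have the Slater property in $L^p$ if and only if $p\ge p_0$.*

**Proof.** Let $q_0>2$ be conjugate to $p_0$. By Bourgain's theorem [5], there is a $\Lambda(q_0)$-set $\Delta'$ that is not a $\Lambda(q)$-set for any $q>q_0$. For exponents above two, the $\Lambda(q_0)$ property is equivalent to an estimate $\|f\|_{q_0}\le C\|f\|_2$, so it is preserved by finite unions. Hence $\Delta:=\Delta'\cup(-\Delta')$ is a $\Lambda(q)$-set exactly for $q\le q_0$. Testing on Dirichlet kernels shows that $\Delta$ contains no infinite arithmetic progression, so its only periodic subset is empty. Theorem 6.2 completes the proof. $\square$

The last two examples apply estimate (3.1) directly.

**Example 6.4 (compact state equations).** Let $T$ be the disjoint union of $T_1$ and a nonatomic set $T_2$. Let $A\colon L^p(T_1)\to L^p(T_2)$ be a nonzero compact operator, where $1\le p<\infty$. Then its graph does not have the Slater property.

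Indeed, here $M=\{(-A^*y,y)\mid y\in L^q(T_2)\}$. For $G\subset T_2$ with $\mu(G)\le\delta$ and for $y\in L^q(G)$, estimate (3.1) would give
$$\|A^*y\|\le\|\chi_GA\|\operatorname{dist}\big(y,\ker A^*\cap L^q(G)\big)\le C\|\chi_GA\|\,\|A^*y\|.$$
By compactness, $\|\chi_GA\|\to0$ as $\mu(G)\to0$. Thus $\chi_GA=0$ for all $G\subset T_2$ of sufficiently small measure, which forces $A=0$.

**Example 6.5 (marginal constraints and the case $p=1$).** Let $T=[0,1]^2$. If one marginal is prescribed, then $M$ consists of the functions of the first variable.

For $p>1$ the Slater property fails. To see this, take $m=\chi_{[0,\delta]\times[0,1]}$ and $G=[0,\delta]\times[\eta,1]$. Then $M_G=\{0\}$, and (3.1) is violated as $\eta\downarrow0$.

For $p=1$ the property holds. With $\theta:=\|\chi_{G^c}m\|_\infty$, the function $m\chi_{\{|m|>\theta\}}$ belongs to $M_G$ and lies within $\theta$ of $m$. However, $M$ is infinite-dimensional, and $\chi_BM=L^\infty(B)$ only for null sets $B$. So the description in Theorem 5.3 does not extend to $p=1$.

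If both marginals are prescribed, the property fails for $p=1$. In this case $M=\{f(s)+g(t)\mid f,g\in L^\infty[0,1]\}$. Put $I_0:=(\delta/2,1]$ and split $[0,\delta/2]$ into intervals $I_1,\dots,I_n$. Let $m:=i-j$ on $I_i\times I_j$, and let $G$ be the union of these rectangles over $|i-j|\ge2$. Then $\mu(G)\le\delta$, $M_G=\{0\}$, $\|\chi_{G^c}m\|_\infty=1$ and $\|m\|_\infty=n$. This violates (3.1) for large $n$.
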